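# Best-Case Differential Privacy Analysis for General Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The privacy of the final model in noisy federated learning is usually studied for the worst objective. We ask how little the model can leak on the *most favourable* smooth objective. The answer is governed by the convergent expression that Sun et al. (2026) proposed as a worst-case guarantee for `Noisy-FedAvg` and `Noisy-FedProx`. That expression turns out to describe the best case. In one dimension we prove the reverse inequality for every smooth non-convex objective, at every round and every point of the trade-off curve. In every dimension, with clipping and any number of local steps, we determine the smallest achievable long-run membership advantage up to absolute constants. It is the convergent expression plus $\sqrt d/m$, capped at one, for $d$ parameters and $m$ clients. The second term does not decrease with the noise level. For gradient and proximal rounds we also obtain the sharp high-dimensional constant in KL divergence.

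## 1 Introduction

In federated learning with differential privacy (FL-DP), clients train locally and add Gaussian noise to the models they upload. Under composition, the Gaussian privacy parameter grows like $\sqrt T$ over $T$ rounds. If only the final model is released, training can erase early traces of a sample, and the privacy loss may level off.

Sun et al. (2026) state that it levels off for all smooth non-convex objectives. For constant learning rates, their guarantee has the form
$$
T(w_T;w_T')\ \ge\ T_G\Big(\frac{2\gamma}{s}B(\rho,T)\Big),\qquad B(\rho,T)=\sqrt{\frac{\rho+1}{\rho-1}\cdot\frac{\rho^T-1}{\rho^T+1}}. \tag{1}
$$
Here $2\gamma$ is the data sensitivity of a round, $\rho>1$ is its model sensitivity, and $s$ is the standard deviation of the averaged noise.

Inequality (1) cannot hold in the worst case. Linear losses give exactly $T_G(2\gamma\sqrt T/s)$, whereas $B(\rho,T)<\sqrt T$ for $T\ge2$. The last step of their proof uses Cauchy–Schwarz to bound a minimum over interpolation weights from below, and equality would require an inadmissible weight $\lambda_1>1$.

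This direction of error suggests a question. *Given only that the objectives are $L$-smooth, how much privacy can hiding the intermediate models possibly provide?* A worst-case example does not answer it, since the objective at hand could be far more forgetful. One needs a lower bound on leakage that holds for **every** objective.

We prove three such bounds (Table 1). They show that $B(\rho,T)$ is a limit on privacy amplification by iteration, and that non-convexity cannot do better than a quadratic, in the senses listed there. To our knowledge they are the first sharp lower bounds on final-model leakage that hold for all smooth non-convex objectives.

**Table 1.** Leakage on every $L$-smooth objective of the other clients. Here $h$ is the effective step size of a round and $\ell$ is its curvature bound.

| Setting | Exposed sample | Guaranteed leakage | Sharpness |
|---|---|---|---|
| $d=1$, every $T$ (Theorem 1) | linear loss | reverse of (1) | exact |
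| every $d$, with clipping, $T\to\infty$ (Theorem 2) | fixed $C^\infty$ loss | advantage $\gtrsim\min\{1,\frac{\gamma}{s\sqrt{hL}}+\frac{\sqrt d}{m}\}$ | absolute constants |
| every $d$, gradient or proximal rounds, $T\to\infty$ (Theorem 3) | linear loss | $\frac1{\sqrt{2\mathrm{KL}}}\le\frac s\gamma\sqrt{\frac{\ell}{2-\ell}}+\frac3{\sqrt d}$ | exact as $d\to\infty$ |

## 2 Related Work

**Convergent privacy.** Feldman et al. (2018) introduced amplification by iteration. Convergent bounds are known for strongly convex losses (Chourasia et al., 2021) and for convex losses on bounded domains (Altschuler & Talwar, 2022). Bok et al. (2024) obtain the exact worst-case factor $B(1/c,T)$ for $c$-contractive updates. Asoodeh & Diaz (2023) and Chien & Li (2024) treat non-convex losses with projections. Closest in spirit to our question is Altschuler & Chewi (2024), where a curvature *upper* bound yields sharp inequalities with a quadratic extremizer. They bound from above the divergence between a law and its translate. We bound from below the divergence between runs on adjacent datasets.

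**Lower bounds and auditing.** The lower bounds of Altschuler & Talwar (2022), Bok et al. (2024) and Annamalai (2024) use specially chosen losses. Cebere et al. (2024) audit the final model with crafted gradients, Nasr et al. (2025) propose linear losses as a heuristic, and Andrew et al. (2024) insert clients with random constant updates. Fingerprinting (Bun et al., 2014; Dwork et al., 2015) shows that accurate algorithms leak at scale $\sqrt d/m$ on some input. Our Theorem 3 borrows its correlation argument, the random client of Andrew et al., and the idea of Balle et al. (2022) of recovering a sample from the other samples' gradient at the trained model.

## 3 Preliminaries

### 3.1 General FL-DP framework

There are $m\ge2$ clients with losses $f_i:\mathbb R^d\to\mathbb R$ and clipped gradients $g_i=\nabla f_i/\max\{1,\|\nabla f_i\|/V\}$. On receiving $w$, client $i$ computes
$$
z_0=w,\qquad z_{k+1}=z_k-\eta_k\big[g_i(z_k)+\alpha(z_k-w)\big],\qquad \phi_i(w)=z_K. \tag{2}
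$$
It uploads $\phi_i(w)+\mathcal N(0,\sigma^2I_d)$, and the server averages the uploads. The case $\alpha=0$ is `Noisy-FedAvg`, and $\alpha>0$ is `Noisy-FedProx`.

The initial model $w_0$ is fixed, and clients use full local gradients. The same rates $\eta_k>0$ are used in every round, which covers the constant and cyclic schedules.

**Assumption 1.** The gradients of $f_1,\dots,f_{m-1}$ are $L$-Lipschitz, and $\eta_k(\alpha+L)<1$ for all $k$.

We call $f=(f_1,\dots,f_{m-1})$ the *landscape*. The *effective step size* is $h=h_K$, where $h_0=0$ and $h_{k+1}=(1-\eta_k\alpha)h_k+\eta_k$. Thus $h=\sum_k\eta_k$ for FedAvg, and $h=(1-(1-\eta\alpha)^K)/\alpha$ for FedProx with a constant rate. Put
$$
s=\frac{\sigma}{\sqrt m},\qquad\gamma=\frac{hV}{m},\qquad G(w)=\frac1m\sum_{i<m}\big(w-\phi_i(w)\big),\qquad \phi=\mathrm{id}-G .
$$
With independent $\xi_t\sim\mathcal N(0,I_d)$, the global model follows
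$$
w_{t+1}=\phi(w_t)+e(w_t)+s\xi_t,\qquad e(w)=\frac{\phi_m(w)-w}{m},\qquad\|e\|\le\gamma. \tag{3}
$$
A linear loss $f_m=-\langle u,\cdot\rangle$ with $\|u\|\le V$ gives the constant $e\equiv\theta=hu/m$. We write $P_{\theta,T}$ for the resulting law of $w_T$.

### 3.2 DP and $f$-DP

The trade-off function $T(P;Q)(x)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $x$. A mechanism is $\mu$-GDP if its trade-off function on adjacent datasets is at least $T_G(\mu)(x)=\Phi(\Phi^{-1}(1-x)-\mu)$ (Dong et al., 2022).

The total variation distance $\mathrm{TV}$ is the best membership advantage. A $\mu$-GDP mechanism has $\mathrm{TV}\le\mu/\sqrt{2\pi}$ and $\mathrm{KL}\le\mu^2/2$, so lower bounds on these quantities also bound $\mu$ from below.

**Threat model.** Client $m$ holds a single sample with loss $f_m$, and adjacent datasets differ in that sample. The attacker knows the landscape and sees only $w_T$. The letters $c,C$ denote positive absolute constants.

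## 4 Best-Case Privacy

### 4.1 The reverse inequality

**Theorem 1.** *Let $d=1$, and suppose all difference quotients of $\phi$ lie in $[1/\rho,\rho]$, where $\rho>1$. Then for all $T\ge1$ and all $\theta,\theta'$,*
$$
T(P_{\theta,T};P_{\theta',T})\ \le\ T_G\Big(\frac{|\theta-\theta'|}{s}B(\rho,T)\Big)\quad\text{on }(0,1). \tag{4}
$$
*Equality holds if $\phi$ is linear with slope $\rho$ or $1/\rho$. For every landscape satisfying Assumption 1, with or without clipping, one may take:*

*(a) $\rho=\prod_k(1-\eta_kL)^{-1}$ for `Noisy-FedAvg`;*

*(b) $\rho=(1+\eta L)^K$ for `Noisy-FedAvg` with a constant rate such that $\eta L\le1/(m-1)$;*

*(c) $\rho=\alpha/(\alpha-L)$ for `Noisy-FedProx` with $\alpha>L$.*

**Remark 1.1.** The losses $\pm Vw$ give $|\theta-\theta'|=2\gamma$. Case (b) is then exactly Theorem 3(a) of Sun et al. with the inequality reversed. Case (c) reverses their Theorem 4, with $h$ in place of its large-$K$ limit $1/\alpha$.

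**Remark 1.2.** The extreme difference quotients are attained by the unclipped quadratics $f_i=\pm Lw^2/2$. Hence one of these two landscapes protects linear samples at least as well as any other, simultaneously for all rounds and error levels.

### 4.2 Optimal leakage in every dimension

For $d\ge2$, a Lipschitz bound alone does not force linear samples to leak. If $\phi$ is a small rotation of the plane, a constant push moves the mean by a bounded amount while the noise spreads like $\sqrt T$. We therefore construct a sample adapted to the dynamics.

Let $\mathrm{Adv}_T(f)$ be the supremum of $\mathrm{TV}(\mathrm{Law}(w_T),P_{0,T})$ over all differentiable sample losses $f_m$.

**Theorem 2.** *Consider either clipped algorithm under Assumption 1, with any $d$ and $K$ and with $hL\le1/2$. Let*
$$
\Lambda=\min\Big\{1,\ \frac{V}{\sigma}\sqrt{\frac{h}{mL}}+\frac{\sqrt d}{m}\Big\}.
$$
*(a) Every landscape satisfies $\limsup_{T\to\infty}\mathrm{Adv}_T(f)\ge c\Lambda$.*

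*(b) Some quadratic landscape satisfies $\sup_T\mathrm{Adv}_T(f)\le C\Lambda$.*

**Remark 2.1 (The two terms).** The first term equals $\gamma/(s\sqrt{hL})$. This is the order of the limiting parameter in (1) when $\rho-1\asymp hL$. It is the leakage of the last $1/(hL)$ rounds, which smoothness prevents training from erasing. The second term comes from clipping, which limits the restoring force available per coordinate. It does not involve $\sigma$, $K$ or $\alpha$. In particular, increasing the proximal coefficient stops helping at the level $\sqrt d/m$, even on the best landscape.

**Remark 2.2 (The exposed sample).** The sample in (a) may depend on $f$ and $T$, but it is one fixed $C^\infty$ loss processed by an honest client. It uses no clock and no memory. Its smoothness constant is not bounded by $L$. Theorems 1 and 3 use only linear samples.

### 4.3 The sharp constant in high dimension

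For $\theta$ uniform on the sphere of radius $\gamma$, define
$$
\mu_{\rm KL}^2=2\limsup_{T\to\infty}\ \mathbb E_\theta\,\mathrm{KL}(P_{\theta,T}\,\|\,P_{0,T}).
$$
Any GDP parameter valid for all $T$ is at least $\mu_{\rm KL}$. We say that *clipping is inactive* if the clients $i<m$ either have $\|\nabla f_i\|\le V$ everywhere or do not clip.

**Theorem 3.** *Let the landscape be $L$-smooth and bounded below, with clipping inactive. Then*
$$
\frac1{\mu_{\rm KL}}\ \le\ \frac{s}{\gamma}\sqrt{\frac{\ell}{2-\ell}}+\frac{\kappa}{\sqrt d} \tag{5}
$$
*in each of the following cases:*

*(a) $K=1$, with $\ell=\frac{m-1}{m}\eta_0L$ and $\kappa=3$;*

*(b) `Noisy-FedProx` with $\alpha>L$ and exactly solved local problems (so $h=1/\alpha$), with $\ell=\frac{m-1}{m}\frac{L}{\alpha+L}$ and $\kappa=3$;*

*(c) any $K$ and $\alpha$, provided $hL\le1$ and $\|\nabla f_i\|\le V$, with $\ell=\frac{m-1}{m}hL$ and $\kappa=3+2mhL$.*

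*In (a) and (b), the unclipped quadratics $f_i=L\|w\|^2/2$ have $\mu_{\rm KL}=\frac\gamma s\sqrt{(2-\ell)/\ell}$.*

**Remark 3.1.** We have $\sqrt{(2-\ell)/\ell}=B(\frac1{1-\ell},\infty)$, so the same function appears again. In case (b) this factor is at least $\sqrt{(2\alpha+L)/L}$, which exceeds the limiting factor $\sqrt{(2\alpha-L)/L}$ in (1). The theorem needs neither convexity nor a stationary distribution.

**Theoretical comparisons.** The lower bounds for noisy gradient methods in Section 2 say that *some* objective leaks. Theorems 1–3 say that *every* objective leaks, and they identify the least possible amount. Unlike fingerprinting bounds, they assume nothing about the accuracy of the trained model and keep all other clients' data fixed.

## 5 Conclusion

Smoothness limits how quickly noisy federated training can forget, and the expression in (1) measures that limit. It does so exactly in one dimension, and with the sharp constant for gradient and proximal rounds in high dimension. For the general clipped algorithms it does so up to constants once $\sqrt d/m$ is added. Our results do not cover hidden minibatch randomness or learning rates that decay across rounds. We also leave open whether Theorem 2(a) holds when the exposed sample must be $L$-smooth.

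## References

- G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.*, 1991.
- J. Altschuler, S. Chewi. Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071, 2024.
- J. Altschuler, K. Talwar. Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. *NeurIPS*, 2022.
- G. Andrew et al. One-shot empirical privacy estimation for federated learning. *ICLR*, 2024.
- M. S. M. S. Annamalai. It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496, 2024.
- S. Asoodeh, M. Diaz. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903, 2023.
- B. Balle, G. Cherubin, J. Hayes. Reconstructing training data with informed adversaries. *IEEE S&P*, 2022.
- J. Bok, W. Su, J. Altschuler. Shifted interpolation for differential privacy. *ICML*, 2024.
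- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- A. Broder. On the resemblance and containment of documents. *SEQUENCES*, 1997.
- M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- T. Cebere, A. Bellet, N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. arXiv:2405.14457, 2024.
- E. Chien, P. Li. Convergent privacy loss of Noisy-SGD without convexity and smoothness. arXiv:2410.01068, 2024.
- R. Chourasia, J. Ye, R. Shokri. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*, 2021.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. *JRSS B*, 2022.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.
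- M. Nasr et al. The last iterate advantage: empirical auditing and principled heuristic analysis of differentially private SGD. *ICLR*, 2025.
- Y. Sun, Q. Zhang, L. Shen, D. Tao. Convergent differential privacy analysis for general federated learning. *ICLR*, 2026. arXiv:2408.15621.

## A Preliminary Properties

We use four known facts. Below, $\xi$ is a standard Gaussian vector.

* **(F1) Gaussian isoperimetry** (Borell, 1975). If $A'$ contains the $r$-neighbourhood of $A$, then $\Pr(\xi\in A')\ge\Phi(\Phi^{-1}(\Pr(\xi\in A))+r)$.
* **(F2) Gaussian concentration.** If $H$ is $b$-Lipschitz, then $\mathbb E\exp H(\xi)\le\exp(\mathbb EH(\xi)+b^2/2)$.
* **(F3) Amplification by iteration** (Feldman et al., 2018, with Pinsker's inequality). Let $\phi$ be 1-Lipschitz. After $n$ steps of $w\mapsto\phi(w)+s\xi$, the laws started from $x$ and $x'$ satisfy $\mathrm{TV}\le\|x-x'\|/(2s\sqrt n)$.
* **(F4)** If $\theta$ is uniform on the sphere of radius $\gamma$ in $\mathbb R^d$, then $\mathbb E\exp\langle\lambda,\theta\rangle\le\exp(\gamma^2\|\lambda\|^2/(2d))$.

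**Lemma 1.** *In (2), $w-z_k$ is a combination of $g_i(z_0),\dots,g_i(z_{k-1})$ with fixed non-negative weights summing to $h_k\le h$. Hence $\|z_k-w\|\le hV$ and $\|G\|\le(m-1)\gamma$. If $hL\le1/2$, then $G$ is $2hL$-Lipschitz.*

*Proof.* Unroll $w-z_{k+1}=(1-\eta_k\alpha)(w-z_k)+\eta_kg_i(z_k)$. By induction $\alpha h_k\le1$, so $h_k$ is non-decreasing.

Clipping is a projection onto a ball, so $g_i$ is $L$-Lipschitz. If $z_0,\dots,z_{k-1}$ are 2-Lipschitz in $w$, then $w-z_k$ is $2hL$-Lipschitz, and so $z_k$ is 2-Lipschitz. The claim follows by induction. ∎

## B Proof of Main Theorems

**Proof sketch.** For Theorem 1, we show that changing the sample enlarges the rejection region in noise space by a whole ball. For Theorem 2, we construct a coordinate that the drift almost conserves, and let the sample write into it. For Theorem 3, we estimate the sample from the final model and bound the error by the descent lemma.

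### B.1 Proof of Theorem 1

**Lemma 2.** *If $n_0,\dots,n_{T-1}>0$ have consecutive ratios in $[1/\rho,\rho]$, then $\sum_tn_t\ge B(\rho,T)\|n\|_2$.*

*Proof.* Normalize the sum to one and sort the entries as $x_1\ge\dots\ge x_T$. The original sequence steps somewhere between the $j$ largest entries and the others, so $x_j\le\rho x_{j+1}$.

Let $y_j\propto\rho^{-j}$ also have sum one. Then $x_j/y_j$ is non-decreasing, so all partial sums of $y-x$ are non-negative. Since $x+y$ is non-increasing, summation by parts gives
$$\|y\|^2-\|x\|^2=\sum_j(y_j-x_j)(y_j+x_j)\ge0 .$$
Summing the geometric series gives $\|y\|=1/B(\rho,T)$. ∎

Assume $\Delta=\theta'-\theta>0$; the other case follows by reflection. Write $B=B(\rho,T)$. For $x\in\mathbb R^T$, let $H(x)$ be the endpoint of the recursion $w_{t+1}=\phi(w_t)+x_t$.

Given two inputs $x,x'$, let $q_t$ be the difference quotient of $\phi$ between their states at time $t$, with $q_t=1$ if the states coincide. Then
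$$
H(x')-H(x)=\sum_tn_t(x'_t-x_t),\qquad n_t=\prod_{j=t+1}^{T-1}q_j .
$$
Suppose $x'-x=\Delta\mathbf 1+y$ with $\|y\|\le\Delta B$. By Lemma 2, the difference is at least $\Delta\sum_tn_t-\Delta B\|n\|\ge0$.

Consequently, for any threshold $b$, the set $A'=\{\xi:H(\theta'\mathbf 1+s\xi)>b\}$ contains the $(\Delta B/s)$-neighbourhood of $A=\{\xi:H(\theta\mathbf 1+s\xi)>b\}$. The test that rejects when $w_T>b$ has type I error $p=\Pr(A)$. By (F1), its type II error is at most $T_G(\Delta B/s)(p)$. Since $w_T$ has a density, every $p\in(0,1)$ occurs. This proves (4).

If $\phi$ is linear with slope $\rho^{\pm1}$, the two laws are Gaussian and $n$ is geometric, so equality holds.

It remains to check the values of $\rho$. The difference quotients of the local iterates (2) obey
$$
p_0=1,\qquad p_{k+1}=\big(1-\eta_k(\alpha+c_k)\big)p_k+\eta_k\alpha,\qquad|c_k|\le L .
$$
By monotonicity, the extremes of $p_K$ occur at $c_k\equiv\pm L$. A quotient of $\phi$ is the average of $1$ and $m-1$ such values.

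Case (a) follows from $1+x\le(1-x)^{-1}$. For (b), put $x=\eta L$. The upper bound is immediate, and Bernoulli's inequality gives the lower bound:
$$
(1+x)^K\Big(\frac1m+\frac{m-1}m(1-x)^K\Big)\ge1+\frac{Kx}{m}\big(1-(m-1)x\big)\ge1 .
$$
For (c), the recursion preserves the interval $[\frac{\alpha}{\alpha+L},\frac{\alpha}{\alpha-L}]$, which lies in $[1/\rho,\rho]$. ∎

### B.2 Proof of Theorem 2(a)

Lemmas 3 and 4 use unit noise. They concern the chain $w_{t+1}=\phi(w_t)+\xi_t$, where $\phi=\mathrm{id}-G$, the map $G$ is $\ell$-Lipschitz, and $\|G\|\le a$. The initial law $\nu$ is **arbitrary**. For an integer $k\ge1$, put $r=\sqrt k$ and $S_t=\sum_{j<t}\xi_j$.

**Lemma 3 (An almost conserved coordinate).** *For every $\varepsilon>0$ there is $\delta\in(0,1/4)$, depending only on $\varepsilon$, with the following property. Suppose that*

$$\text{(i) } k\le\delta^2d/a^2,\qquad\text{or}\qquad\text{(ii) } d\ge2\ \text{ and }\ k\le\delta^3/\ell .$$

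*Then, using auxiliary randomness independent of the chain, one can choose a unit vector $v$ and a Borel function $\psi:\mathbb R^d\to\mathbb R$ such that*
$$
\Pr\big(|\psi(w_t)-\psi(w_0)-\langle\zeta,S_t\rangle|>\varepsilon r\big)\le\varepsilon\qquad\text{for each }t\le k. \tag{6}
$$
*Here $\zeta$ depends only on $w_0$ and the auxiliary randomness, $\langle\zeta,v\rangle=1$, and $\Pr(\|\zeta\|^2\le2)\ge1/2$.*

*Proof.* In case (i), take $v$ uniform on the sphere, $\psi=\langle v,\cdot\rangle$ and $\zeta=v$. The error in (6) is $|\langle v,\sum_{j<t}G(w_j)\rangle|$, whose mean is at most $ka/\sqrt d\le\delta r$. Markov's inequality finishes this case.

In case (ii) the drift may be much faster than the noise. We label a fast point by where its noiseless orbit crosses a random hyperplane, chosen consistently by min-wise hashing (Broder, 1997).

*Construction.* Let $n=\lceil k/\delta^2\rceil$, so that $\ell n\le2\delta$. Let $y(w,\tau)$, $\tau\ge0$, be the piecewise linear interpolation of the orbit $\phi^j(w)$. Draw independently:

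* a uniformly random orthonormal pair $(u,v)$;
* a threshold $\Theta$ uniform on $[\delta,2\delta]$;
* a unit-rate Poisson process on $\mathbb R\times(0,\infty)$.

For an interval $I$ of positive finite length, let $z(I)$ be the abscissa of the lowest Poisson point above $I$. Then $\Pr(z(I)=z(I'))=|I\cap I'|/|I\cup I'|$.

Put $Z(w)=r\|G(w)\|/\sqrt d$. Call $w$ *slow* if $Z(w)\le\Theta$, and *fast* otherwise. For slow $w$, set $\psi(w)=\langle v,w\rangle$. For fast $w$, let $I(w)$ be the range of $\langle u,y(w,\cdot)\rangle$ on $[0,n]$. Set $\psi(w)=\langle v,y(w,\tau)\rangle$ at the first $\tau$ with $\langle u,y(w,\tau)\rangle=z(I(w))$. If $I(w)$ is a single point, set $\psi(w)=0$.

Condition on $w_0$ and fix $t\le k$. The symbols $o_P,O_P$ refer to probability as $\delta\to0$, uniformly in $d,k,t,G,w_0$. Write $\Pi x=(\langle u,x\rangle,\langle v,x\rangle)$. For $x$ independent of $(u,v)$,
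$$
\mathbb E\|\Pi x\|\le\sqrt{2/d}\ \mathbb E\|x\|. \tag{7}
$$

*The type rarely changes.* We have
$$\mathbb E\|w_t-w_0\|\le k\|G(w_0)\|+r\sqrt d+\ell\sum_{j<t}\mathbb E\|w_j-w_0\|.$$
Since $\ell k\le1/2$, this is at most $2(k\|G(w_0)\|+r\sqrt d)$. Therefore
$$
\mathbb E|Z(w_t)-Z(w_0)|\le2\delta^3\big(Z(w_0)+1\big). \tag{8}
$$
If $Z(w_0)\le1$, then $\Theta$ separates the two values with probability at most $4\delta^2$. If $Z(w_0)>1$, Markov's inequality bounds that probability by $8\delta^3$. So $w_t$ and $w_0$ have the same type with probability $1-O(\delta^2)$.

*Slow start.* Take $\zeta=v$. Since $Z(w_0)\le2\delta$, (7) and (8) give $\mathbb E|\langle v,\sum_{j<t}G(w_j)\rangle|=O(\delta r)$. This yields (6).

*Fast start.* Put $G_0=G(w_0)$, $b=\|G_0\|/\sqrt d$ and $y_0=y(w_0,\cdot)$. Then $nb\ge r/\delta$. The direction of $\Pi G_0$ is uniform, so $\beta=\langle v,G_0\rangle/\langle u,G_0\rangle$ is standard Cauchy. Also $b/|\langle u,G_0\rangle|=O_P(1)$. Take $\zeta=v-\beta u$, which has the required properties because $\Pr(|\beta|\le1)=1/2$.

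The $j$-th jump of the velocity of $y_0$ has norm at most $\ell(1+\ell)^j\|G_0\|$. On $[0,2n]$ these norms sum to $O(\delta)\|G_0\|$. Applying (7) to each jump gives
$$\sup_{[0,2n]}\|\Pi\dot y_0+\Pi G_0\|=o_P(b).$$
Thus, with probability tending to one, $\Pi y_0$ traces the graph of a function whose slope is uniformly $\beta+o_P(1)$. Its horizontal velocity is $-(1+o_P(1))\langle u,G_0\rangle$.

Next let $x_j=w_j$ for $j\le t$, and $x_{j+1}=\phi(x_j)$ for $j\ge t$. Then
$$
x_j-y_0(j)=S_{\min(j,t)}-\sum_{i<j}\big(G(x_i)-G(y_0(i))\big).
$$
Grönwall's inequality gives $\mathbb E\|x_j-y_0(j)\|\le\exp(\ell j)\,r\sqrt d$. By (7), the projected summands with $i<2n$ have total expected norm $O(\delta r)$. Hence, uniformly in $\tau\in[0,n]$,
$$
\Pi y(w_t,\tau)=\Pi y_0(t+\tau)+\Pi S_t+o_P(r). \tag{9}
$$

The interval $I(w_0)$ has length $(1+o_P(1))\,n|\langle u,G_0\rangle|$. By (9), the endpoints of $I(w_t)$ differ from its endpoints by $O_P(kb+r)=o_P(nb)$. So both intervals select the same $z$ with probability tending to one.

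On that event, by (9), the graph traced by $\Pi y_0$ contains both
$$(z,\psi(w_0))\qquad\text{and}\qquad(z,\psi(w_t))-\Pi S_t+o_P(r).$$
The slope estimate now gives $\psi(w_t)-\psi(w_0)=\langle v,S_t\rangle-\beta\langle u,S_t\rangle+o_P(r)$, which is (6). ∎

Let $\mathsf P_e$ be the transition kernel with the additional drift $e$.

**Lemma 4 (The last $k$ rounds are exposed).** *There is an absolute $\delta\in(0,1/4)$ with the following property. Suppose $k=1$, or (i) or (ii) holds. For every $\nu$ and $\gamma>0$ there is a Borel map $e$ with $\|e\|\le\gamma/2$ and*
$$\mathrm{TV}(\nu\mathsf P_e^k,\nu\mathsf P_0^k)\ge c\min\{1,\gamma\sqrt k\}.$$

*Proof.* We first find $e_0$ and $g$, both bounded by one in norm, such that under the unperturbed chain
$$
\mathbb E[g(w_k)M]\ge r/12,\qquad M=\sum_{t<k}\langle e_0(w_t),\xi_t\rangle. \tag{10}
$$
A random choice suffices, since we can then fix one realization. Let $U$ be an independent uniform phase.

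For $k=1$, take any unit vector $v$, and let $e_0(w)=\cos(\langle v,\phi(w)\rangle+U)v$ and $g(w)=\sin(\langle v,w\rangle+U)$. The expectation equals $\frac12\exp(-\frac12)$.

Otherwise use Lemma 3, and take
$$e_0(w)=\cos(\psi(w)/r+U)\,v,\qquad g(w)=\sin(\psi(w)/r+U).$$
Define $\bar g,\bar M$ by replacing each $\psi(w_t)$ with $\psi(w_0)+\langle\zeta,S_t\rangle$. Averaging over $U$ and then integrating by parts in $\xi_t$ gives
$$
\mathbb E[\bar g\bar M]=\frac12\sum_{t<k}\mathbb E\Big[\sin\Big(\frac{\langle\zeta,S_k-S_t\rangle}{r}\Big)\langle v,\xi_t\rangle\Big]
=\frac1{2r}\sum_{t<k}\mathbb E\exp\Big(-\frac{\|\zeta\|^2(k-t)}{2k}\Big)\ge\frac r{11}.
$$
Both $M$ and $\bar M$ are martingale sums with adapted integrands. By (6),
$$\big|\mathbb E[g(w_k)M]-\mathbb E[\bar g\bar M]\big|\le r\|g(w_k)-\bar g\|_2+\|M-\bar M\|_2\le2r\sqrt{\varepsilon^2+4\varepsilon}.$$
A small absolute $\varepsilon$ gives (10).

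Now let $e=xe_0/r$ with $x=\min\{1/72,\gamma r/2\}$. The likelihood ratio of the perturbed path is $\mathcal L_k$, where
$$\mathcal L_t=\prod_{j<t}E_j,\qquad E_j=\exp\big(\langle e(w_j),\xi_j\rangle-\|e(w_j)\|^2/2\big).$$
We have
$$
\mathcal L_k-1-\frac xrM=\sum_{t<k}(\mathcal L_t-1)(E_t-1)+\sum_{t<k}\big(E_t-1-\langle e(w_t),\xi_t\rangle\big).
$$
Both sums have orthogonal terms, and $\mathbb E(\mathcal L_t-1)^2\le2x^2$. Given the past, $E_t-1$ has second moment at most $2x^2/k$, and the $t$-th term of the second sum has second moment at most $x^4/k^2$. So the right side has $L^2$ norm at most $3x^2$. By (10),
$$2\,\mathrm{TV}\ge\mathbb E[g(w_k)(\mathcal L_k-1)]\ge x/12-3x^2\ge x/24.\qquad∎$$

The next lemma turns $e$ into a sample. It is in the spirit of Alberti's (1991) theorem that any vector field is a gradient outside a small set.

**Lemma 5 (Realization by a loss).** *Let $e$ be Borel with $\|e\|\le\gamma/2$, let $\bar\nu$ be a probability measure with a density, and let $\varepsilon>0$. There is $f_m\in C_c^\infty$ whose contribution $\tilde e$ to (3) satisfies $\bar\nu(\|\tilde e-e\|>\varepsilon)\le\varepsilon$.*

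*Proof.* Choose finitely many disjoint closed cubes $Q$ of arbitrarily small diameter, with centres $c_Q$, and vectors $u_Q$ of norm at most $V/2$. Choose them so that, outside a set of measure $\varepsilon/2$, each $w$ lies in some $Q$ and $\|e(w)-hu_Q/m\|\le\varepsilon/2$.

Started at $c_Q$, the loss $-\langle u_Q,\cdot\rangle$ has local iterates $c_Q+h_ju_Q$. For $1\le j\le K$, pick pairwise distinct points $p_{Q,j}$ arbitrarily close to these iterates. For $w\in Q$ and a small $\tau>0$, prescribe
$$z_0(w)=w,\qquad z_j(w)=p_{Q,j}+\tau(w-c_Q).$$

By (2), the gradient required at $z_j$ is $(z_j-z_{j+1})/\eta_j-\alpha(z_j-w)$. It is a scalar multiple of $z_j$ plus a constant, hence the gradient of a quadratic $q_{Q,j}$. It is also arbitrarily close to $-u_Q$, so it is not clipped.

For small $\tau$, the sets $z_j(Q)$ with $j\ge1$ lie in disjoint open balls of total measure at most $\varepsilon/2$. Let $Q^\circ$ be $Q$ with these balls removed. The compact sets $Q^\circ$ and $z_j(Q)$, $1\le j<K$, are disjoint. So some $f_m\in C_c^\infty$ equals $q_{Q,0}$ near $Q^\circ$ and $q_{Q,j}$ near $z_j(Q)$.

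From any $w\in Q^\circ$ the local iterates are as prescribed, and $(z_K-w)/m$ is within $\varepsilon/2$ of $hu_Q/m$. ∎

*Completion of the proof.* Apply Lemma 4 to $w_t/s$. By Lemma 1 we may take $a=m\gamma/s$ and $\ell=2hL$. Fix an admissible $k$ and any $T>k$, and let $\nu=P_{0,T-k}$. Lemma 4 gives a map $e$ with advantage at least $c\min\{1,\gamma\sqrt k/s\}$.

Apply Lemma 5 with $\bar\nu=\frac1k\sum_{t<k}\nu\mathsf P_e^t$. Coupling the two chains step by step gives
$$\mathrm{TV}(\nu\mathsf P_{\tilde e}^k,\nu\mathsf P_e^k)\le k\int\min\{1,\|\tilde e-e\|/s\}\,d\bar\nu ,$$
which can be made arbitrarily small.

Let $\nu'$ be the law at round $T-k$ when this sample is present from the start. The triangle inequality and data processing give
$$
\mathrm{TV}(\nu\mathsf P_{\tilde e}^k,\nu\mathsf P_0^k)\le\mathrm{TV}(\nu,\nu')+\mathrm{TV}(\nu'\mathsf P_{\tilde e}^k,\nu\mathsf P_0^k)\le\mathrm{Adv}_{T-k}(f)+\mathrm{Adv}_T(f).
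$$
Hence $\limsup_T\mathrm{Adv}_T(f)\ge c\min\{1,\gamma\sqrt k/s\}$.

The choice $k=\lfloor\delta^2ds^2/(m\gamma)^2\rfloor$ gives the term $\sqrt d/m$. For $d\ge2$, the choice $k=\lfloor\delta^3/\ell\rfloor$ gives the term $\gamma/(s\sqrt{hL})$. If either integer is zero, the corresponding term is at most $C\gamma/s$, and $k=1$ covers it in every dimension.

The remaining case is the smoothness term for $d=1$ and $\ell\le\delta^3$. It follows from Theorem 1 with $\rho=1/(1-\ell)$, because $B(\rho,\infty)\ge\ell^{-1/2}$. ∎

### B.3 Proof of Theorem 2(b)

We may assume $m\ge160$, since otherwise $\Lambda\ge1/160$. Translate so that $w_0=0$, and take
$$
f_i(w)=\frac\lambda2\|w\|^2,\qquad h\lambda=\min\Big\{hL,\frac{(hV)^2}{160s^2d}\Big\},\qquad R=\frac V\lambda .
$$

*The round map.* Let $\pi$ be the projection onto the ball of radius $R$. A local step is
$$z_{k+1}=(1-\eta_k\alpha-\eta_k\lambda)z_k+\eta_k\lambda(z_k-\pi z_k)+\eta_k\alpha w .$$
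Since $\mathrm{id}-\pi$ is 1-Lipschitz, induction shows that $\phi$ is 1-Lipschitz.

On the ball, $z_k=p_kw$ with $p_k\in[1-h\lambda,1]$. Lemma 1 then gives $\phi(w)=(1-b)w$ there, with $h\lambda/4\le b\le h\lambda\le1/2$. Comparing $w$ with its projection onto the ball of radius $R/2$ yields
$$\|\phi(w)\|\le\|w\|-bR/2\qquad\text{whenever }\|w\|\ge R/2 .$$
Our choices also ensure $s^2d/R^2\le b/40$ and $\gamma/R\le b/40$.

*A Lyapunov function.* Let $N(w)=\sqrt{1+\|w\|^2/R^2}$ and $W=\exp N$. The function $N$ is $1/R$-Lipschitz, and its radial slope is at least $1/(5R)$ beyond radius $R/4$. Jensen's inequality gives $\mathbb EN(x+s\xi)\le N(x)+s^2d/(2R^2)$. With (F2) we obtain
$$
\mathbb EW(\phi(w)+s\xi)\le W(w)\exp\Big(\frac b{40}-\frac b{10}\mathbf 1_{\|w\|\ge R/2}\Big). \tag{11}
$$
An extra drift of norm at most $\gamma$ multiplies this bound by at most $\exp(b/40)$. The result is at most $\exp(-b/20)W(w)+Cb$. So $\sup_t\mathbb EW(w_t)\le C$ under any such drifts.

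*Contraction.* Run two copies $x_j,x_j'$ of the chain with $e=0$ and shared noise, starting at distance at most $\gamma\le R/2$. Their distance $\Delta_j$ never increases. It shrinks by the factor $1-b$ whenever $\|x_j\|<R/2$. In both regions, (11) gives
$$
\mathbb E\big[\Delta_{j+1}W(x_{j+1})\mid x_j,x_j'\big]\le\exp(-b/20)\,\Delta_jW(x_j). \tag{12}
$$

*Summation over rounds.* Let the $t$-th hybrid run use the sample in the rounds before $t$ and the zero loss afterwards. Hybrids $t$ and $t+1$ differ by a shift of norm at most $\gamma$ in round $t$, after which $n=T-t-1$ rounds remain.

If $n=0$, their final laws are within $\gamma/(2s)$ in total variation. If $n\ge1$, use (12) for $\lfloor n/2\rfloor$ rounds and (F3) for the rest. The distance is then at most $C\gamma\exp(-bn/40)/(s\sqrt n)$. Summing over $n$,
$$
\mathrm{Adv}_T(f)\le\frac{C\gamma}{s\sqrt b}\le C\Big(\frac{\gamma}{s\sqrt{hL}}+\frac{\sqrt d}m\Big).\qquad∎
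$$

### B.4 Proof of Theorem 3

Draw $\theta$ uniformly from the sphere of radius $\gamma$ and run (3) with $e\equiv\theta$. Put
$$D_t=\theta-G(w_t),\qquad X_T^2=\frac1T\sum_{t<T}\mathbb E\|D_t\|^2 .$$
All moments below are finite because $G$ is Lipschitz.

**Lemma 6 (Small net drift reveals the sample).** *If $\limsup_TX_T\le R$, then $\mu_{\rm KL}^2\ge d\gamma^2/(R^2+\gamma^2)$.*

*Proof.* Assume $\mu_{\rm KL}<\infty$. The Donsker–Varadhan inequality and (F4), applied to the posterior law of $\theta$, give
$$
\mathbb E\big\|\mathbb E[\theta\mid w_t]\big\|^2\le\frac{2\gamma^2}{d}I(\theta;w_t)\le\frac{2\gamma^2}d\,\mathbb E_\theta\mathrm{KL}(P_{\theta,t}\|P_{0,t}). \tag{13}
$$

Consider the estimator
$$Y_t=G(w_t)+\frac{w_t-w_0}{t},$$
which is a function of $w_t$ alone. With $\bar D_t=\frac1t\sum_{j<t}D_j$, we have
$$Y_t-\theta=\bar D_t-D_t+\frac st\sum_{j<t}\xi_j .$$
The last term tends to zero in $L^2$. The running-variance identity
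$$\sum_{t=1}^{T-1}\frac t{t+1}\|D_t-\bar D_t\|^2=\sum_{t<T}\|D_t\|^2-T\|\bar D_T\|^2$$
therefore yields
$$
\limsup_T\frac1T\sum_{t=1}^{T-1}\mathbb E\|Y_t-\theta\|^2\le R^2. \tag{14}
$$

The sequence $a_t=\mathbb E\langle\theta,\bar D_t\rangle$ is bounded, and
$$
J_T:=\frac1T\sum_{t=1}^{T-1}\mathbb E\langle\theta,Y_t\rangle=\gamma^2+\frac1T\sum_{t=1}^{T-1}a_t-a_T+o(1).
$$
Choose a subsequence along which $a_T\to\liminf_ta_t$ and $J_T$ converges. Its limit satisfies $J\ge\gamma^2$.

In $J_T$ we may replace $\theta$ by $\mathbb E[\theta\mid w_t]$. Also $\|Y_t\|^2=\|Y_t-\theta\|^2+2\langle\theta,Y_t\rangle-\gamma^2$. Cauchy–Schwarz, (13) and (14) now give
$$J^2\le\frac{\gamma^2\mu_{\rm KL}^2}{d}\,(R^2+2J-\gamma^2).$$
The ratio $J^2/(R^2+2J-\gamma^2)$ is non-decreasing for $J\ge\gamma^2$. Evaluating it at $J=\gamma^2$ proves the lemma. ∎

**Lemma 7 (Descent).** *Let $0<\ell\le1$. Suppose $F$ is bounded below, $\|G-\nabla F\|\le\varepsilon$, and*
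$$F(w+x)\le F(w)+\langle\nabla F(w),x\rangle+\frac\ell2\|x\|^2\quad\text{for all }w,x .$$
*Then $\limsup_TX_T\le s\sqrt{d\ell/(2-\ell)}+2(\gamma+\varepsilon)$.*

*Proof.* Since $\|\nabla F(w_t)+D_t\|\le\gamma+\varepsilon$,
$$
\mathbb E[F(w_{t+1})\mid w_t,\theta]\le F(w_t)-\Big(1-\frac\ell2\Big)\|D_t\|^2+(\gamma+\varepsilon)\|D_t\|+\frac{\ell s^2d}2 .
$$
Telescoping gives $(1-\ell/2)X_T^2\le(\gamma+\varepsilon)X_T+\ell s^2d/2+o(1)$. Solving this quadratic inequality proves the claim. ∎

Lemma 6 implies $1/\mu_{\rm KL}\le(R+\gamma)/(\gamma\sqrt d)$. With Lemma 7, this is (5) with $\kappa=3+2\varepsilon/\gamma$. It remains to choose $F$.

*Cases (a) and (c).* Take $F=\frac hm\sum_{i<m}f_i$. For $K=1$ we have $\varepsilon=0$. In case (c), Lemma 1 gives $\|w-\phi_i(w)-h\nabla f_i(w)\|\le h^2LV$, so we may take $\varepsilon=\gamma mhL$.

*Case (b).* Let $F_i(w)=\min_z\{f_i(z)+\frac\alpha2\|z-w\|^2\}$. This envelope is bounded below. Since $\alpha>L$, the minimizer $z=\phi_i(w)$ is unique and Lipschitz in $w$, and $\nabla F_i(w)=\alpha(w-z)=\nabla f_i(z)$. Using $z+\frac{\alpha}{\alpha+L}x$ as a trial point at $w+x$ gives
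$$F_i(w+x)\le F_i(w)+\langle\nabla F_i(w),x\rangle+\frac{\alpha L}{2(\alpha+L)}\|x\|^2 .$$
So $F=\frac1{m\alpha}\sum_{i<m}F_i$ satisfies Lemma 7 with $\varepsilon=0$ and the stated $\ell$.

*Sharpness.* In (a) and (b), the quadratics $f_i=L\|w\|^2/2$ give $G(w)=\ell w$. The laws $P_{\theta,T}$ and $P_{0,T}$ are Gaussian. Their mean difference tends to $\theta/\ell$, and their common covariance tends to $s^2I_d/(\ell(2-\ell))$. Hence $\mu_{\rm KL}^2=\gamma^2(2-\ell)/(s^2\ell)$. ∎
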